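# The query complexity of Grover's search with a noisy index-preserving oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for one of $\ell\le N/4$ marked elements among $N$ when the oracle is a noisy channel and all other operations are perfect. We assume that the oracle preserves the queried index and treats all elements alike. Otherwise its noise is an arbitrary known, fixed, finite-dimensional process, which may depend on whether the element is marked and may leak the index to the environment. For every such oracle that depends on the marking, we prove that the query complexity is $\Theta((N/\ell)^\gamma)$, and we determine $\gamma$. The exponents that occur are exactly $1$, $2/3$ and the rational numbers in $[1/2,4/7]$. We obtain necessary and sufficient conditions for the survival of the quadratic speedup, and of any speedup. The lower bound follows from a new bound for general quantum channel group discrimination, which is computable by semidefinite programming. This bound is also tight, up to an explicit factor, for a class of search problems without symmetry.

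## I. Introduction

Grover's algorithm finds one of $\ell$ marked elements among $N$ with $O(\sqrt{N/\ell})$ queries, and this order is optimal [1–3]. Ito and Mori treated search as a quantum channel group discrimination problem [4]. From the triangle inequality for the Bures angle, they obtained a lower bound that holds for arbitrary channels and is exact for the noiseless oracle. They asked whether other measures give tighter bounds that remain efficiently computable. For noisy oracles there is much room for improvement. The Bures angle gained in one query is of order $\sqrt{\ell/N}$ with or without noise, so adding up these angles does not reveal the cost of noise.

That cost is known for particular models. Regev and Schiff proved that $\Omega(N)$ queries are necessary if the oracle fails to act with constant probability [5]. Albarelli and Demkowicz-Dobrzański treated dephasing and erasure in continuous time [6]. Rosmanis proved linear lower bounds for dephasing and depolarizing noise [7], and for depolarizing noise on one qubit before and after the oracle [8]. Agarwal, Rao and Song extended bounds of this kind to other functions [9]. On the other hand, the quadratic speedup survives some flagged or one-sided errors [7,8], and a quantum advantage survives weak independent noise on the qubits after the oracle [10].

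Demkowicz-Dobrzański and Markiewicz pointed out that a general characterization of the noise that destroys the speedup is missing [11]. In quantum metrology the corresponding question has a two-valued answer: the Fisher information grows either linearly or quadratically [12]. One might therefore expect every fixed oracle to give either $\Theta(\sqrt N)$ or $\Theta(N)$.

In this paper, we determine the query complexity for all fixed index-preserving oracles with known noise (Definition 2), and find that this expectation is false. The complexity is always $\Theta((N/\ell)^\gamma)$, and the set of possible exponents is
$$\left(\mathbb Q\cap\left[\tfrac12,\tfrac47\right]\right)\cup\left\{\tfrac23,\,1\right\}.$$
Intermediate exponents arise from simple oracles. For example, an unreliable measurement of whether the queried element is marked gives $\gamma=2/3$. We know of no earlier fixed oracle with known noise whose exponent lies strictly between $1/2$ and $1$.

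Our lower bound compares the progress of one query with the information that the query gives to the environment. It applies to every family of channels. Its closest predecessor is Rosmanis's argument [7,8], which shows for specific noise models that amplitude cannot be both useful and protected from noise. Related bounds for two channels are given in [13]. Our algorithms use the standard relation between error correction and complementary channels [14]. They also query unmarked elements as decoys, which hides the progress of the search from the environment.

Sections II and III contain preliminaries and definitions. Section IV states the results, and Section V applies them. The proofs are in Section VI. Section VII gives the semidefinite programs (SDPs), and Section VIII discusses what remains open.

## II. The fidelity and the Bures distance

For positive semidefinite operators, not necessarily normalized, let
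$$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1,\qquad \mathcal B(\rho,\sigma)^2=\operatorname{Tr}\rho+\operatorname{Tr}\sigma-2F(\rho,\sigma).$$
We use the following facts. The first four are standard [15].

- **(F1)** By Uhlmann's theorem, $F$ is the largest overlap of purifications, and one purification may be fixed in advance. Hence $\mathcal B$ is the smallest distance between purifications. It is a metric and does not increase under trace-nonincreasing completely positive maps.
- **(F2)** We have $F(\rho+\rho',\sigma+\sigma')\ge F(\rho,\sigma)+F(\rho',\sigma')$, with equality for direct sums, and $F(a\rho,b\sigma)=\sqrt{ab}\,F(\rho,\sigma)$. Channels do not decrease $F$.
- **(F3)** Some orthonormal basis satisfies $F(\rho,\sigma)=\sum_k\sqrt{\langle k|\rho|k\rangle\langle k|\sigma|k\rangle}$ [16].
- **(F4)** If two states have fidelity $1-\eta$, then $\|\rho-\sigma\|_1\le2\sqrt{2\eta}$, and $\sigma$ has weight at most $2\eta$ outside the support of $\rho$.
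- **(F5)** If $\operatorname{supp}\sigma\subseteq\operatorname{supp}\rho$, then $\mathcal B(\rho,\sigma)^2\le\operatorname{Tr}(\sigma-\rho)\rho^{-1}(\sigma-\rho)$.

For (F5), let $M=\rho^{-1/2}\sigma\rho^{-1/2}$. The matrices $\rho^{1/2}$ and $\rho^{1/2}M^{1/2}$ represent purifications of $\rho$ and $\sigma$. Their squared distance is $\operatorname{Tr}\rho(I-\sqrt M)^2\le\operatorname{Tr}\rho(I-M)^2$, which is the stated bound.

We often write vectors without kets and omit identity factors.

## III. Quantum channel discrimination and search problems

**Definition 1** (Group discrimination [4]). A channel $\mathcal O_\xi$ from $A$ to $B$ is drawn from a finite family $(\mathcal O_\xi)_{\xi\in\Xi}$ with probability $p_\xi$. Each $\xi$ has a set of correct answers. An algorithm interleaves $n$ calls to the channel with arbitrary operations on a working system of unrestricted size, and then answers. The minimum average error probability is $p_{\rm err}(n)$. The *query complexity* $n^*$ is the least $n$ for which some algorithm errs with probability at most $1/3$ for every $\xi$.

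**Definition 2** (Index-preserving oracle). Let $X,Y,E_s,E_p$ be finite-dimensional systems. Let
$$G_b=S_b\oplus P_b\colon X\to(Y\otimes E_s)\oplus(Y\otimes E_p),\qquad b=0,1,$$
be known isometries that do not depend on $N$. For a marked set $\xi\subseteq\{1,\dots,N\}$, the oracle is the channel from $\mathbb C^N\otimes X$ to $\mathbb C^N\otimes Y$ with environment $E=E_s\oplus(E_p\otimes\mathbb C^N)$ and Stinespring representation
$$V_\xi\,|i\rangle v=|i\rangle S_bv+|i\rangle P_bv\otimes|i\rangle_E,\qquad b=\begin{cases}1&i\in\xi,\\0&i\notin\xi.\end{cases}$$
The oracle is *nontrivial* if, for $N=2$, the channels for $\xi=\emptyset$ and $\xi=\{1\}$ differ. The *search problem* is to output an element of $\xi$, given that $|\xi|=\ell$.

The environment learns the index in the branch $P_b$ and does not learn it in the branch $S_b$. The algorithm need not be told which branch occurred.

The next class of problems requires no symmetry, and its noise may change the index.

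**Definition 3** (Search family). Let $\Psi$ and $(\mathcal O_\xi)_{\xi\in\Xi}$ have Stinespring representations $V,V_\xi\colon A\to B\otimes E$. They form a *search family with parameters $(\chi,d,\kappa)$* if the following conditions hold.

1. There are projectors $\Pi_\xi$ with $(V_\xi-V)(I-\Pi_\xi)=0$. The set $\Xi$ splits into $\chi$ classes, within each of which the $\Pi_\xi$ are mutually orthogonal.
2. There are decompositions $B=\bigoplus_kB_k$ and $E=\bigoplus_kE_k$ such that all the isometries map into $\bigoplus_kB_k\otimes E_k$. Each component of $V$ has Kraus rank at most $d$.
3. Any two of the channels, including $\Psi$, have diamond distance $\frac12\|\cdot\|_\diamond$ at least $\kappa>0$.

In condition 2, $k$ is an outcome announced to the algorithm. The trivial decomposition is allowed, and then $d$ is the Kraus rank of $\Psi$.

## IV. Main results

Consider any family $(\mathcal O_\xi)$ and any reference channel $\Psi$, with Stinespring representations $V_\xi,V\colon A\to B\otimes E$. Let
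$$\Psi^c(\rho)=\operatorname{Tr}_BV\rho V^\dagger,\qquad\mathcal O^c_\xi(\sigma)=\operatorname{Tr}_BV_\xi\sigma V_\xi^\dagger,\qquad J_\xi=I-V_\xi^\dagger V.$$
For $\rho\succeq0$, define
$$\tau_\xi(\rho)=\max_{\substack{\sigma\succeq0\\ \operatorname{Tr}\sigma=\operatorname{Tr}\rho}}\Big[\,2F(J_\xi\rho J_\xi^\dagger,\sigma)-\big(\operatorname{Tr}\rho-F(\Psi^c(\rho),\mathcal O_\xi^c(\sigma))\big)\Big].\tag{1}$$
The first term measures the amplitude that a query can add coherently. The second is the loss incurred when the environment can tell the two inputs apart. Let
$$\tau(p)=\max_\rho\sum_\xi p_\xi\tau_\xi(\rho),\qquad\tau_*=\max_\rho\min_\xi\tau_\xi(\rho),$$
where $\rho$ ranges over states on $A$, and let $\varphi(z)=\sqrt{28z+49z^2}$.

**Theorem 1.** *For every group discrimination problem and every reference channel,*
$$p_{\rm err}(n)\ge p_{\rm err}(0)-\varphi(n\tau(p)).$$
*Moreover, every $n$-query algorithm has a state $\bar\rho$ such that, for all $\xi$, its output distributions under $\Psi$ and $\mathcal O_\xi$ have total variation distance at most $\varphi(n\tau_\xi(\bar\rho))$.*

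**Theorem 2.** *For a search family with parameters $(\chi,d,\kappa)$, the query complexity of identifying the given channel among $\Psi$ and $(\mathcal O_\xi)_{\xi\in\Xi}$ satisfies*
$$\frac1{300\,\tau_*}\le n^*\le\frac{C\chi d}{\kappa^2\,\tau_*},$$
*where $C$ is a universal constant.*

We now turn to index-preserving oracles. Let $\mathcal S_b(\sigma)=\operatorname{Tr}_YS_b\sigma S_b^\dagger$ and $\mathcal P_b(\sigma)=\operatorname{Tr}_YP_b\sigma P_b^\dagger$. Let $E_0$ be the support of $\mathcal S_0(I)$. The space of *quiet* inputs is
$$X_q=\{v\in X: P_1v=0,\ S_1v\in Y\otimes E_0\}.$$
On a quiet input, a marked element does not leak its index, and it emits nothing that an unmarked element could not emit. Let $X_0=\{v\in X_q:G_1v=G_0v\}$, and let $X_1$ be its orthogonal complement in $X_q$. Write $Q$, $Q_0$ and $Q_1$ for the projectors onto $X_q$, $X_0$ and $X_1$. Define
$$m(\sigma)=\min_{Z=Z^\dagger}\big(\|\mathcal S_1(\sigma)-\mathcal S_0(Z)\|_1+\|\mathcal P_0(Z)\|_1\big),$$
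$$\theta(t)=\max\{\operatorname{Tr}Q_1\sigma:\ \sigma=Q\sigma Q\succeq0,\ \operatorname{Tr}\sigma\le1,\ m(\sigma)\le t\}.\tag{2}$$
The seminorm $m$ measures the part of the marked element's emission that cannot be offset by queries to unmarked elements.

Suppose that $X_1\ne\{0\}$. Then $\theta$ is semialgebraic and satisfies $ct\le\theta(t)\le1$ on $(0,1]$ for some $c>0$. A positive semialgebraic function is asymptotic to a constant times a rational power as $t\to0$ [17]. Hence $\theta(t)=\Theta(t^\alpha)$ on $(0,1]$ for a rational $\alpha\in[0,1]$. If $X_1=\{0\}$, we set $\alpha=2$.

**Theorem 3.** *For every nontrivial index-preserving oracle and $1\le\ell\le N/4$, the search problem has query complexity*
$$n^*=\Theta\big((N/\ell)^\gamma\big),\qquad\gamma=\frac2{4-\alpha},$$
*where the constants depend only on $G_0$ and $G_1$. In particular:*

1. *$\gamma<1$ if and only if some quiet input $v$ has $G_1v\ne G_0v$.*
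2. *$\gamma=1/2$ if and only if there are $\sigma\succeq0$ and a Hermitian $Z$ with*
$$(G_1-G_0)\sigma\ne0,\qquad\mathcal S_1(\sigma)=\mathcal S_0(Z),\qquad\mathcal P_1(\sigma)=\mathcal P_0(Z)=0.$$

Item 1 restates $X_1\neq\{0\}$. Item 2 restates $\theta(0)>0$, which is equivalent to $\alpha=0$ by compactness.

**Theorem 4.** *A number $\gamma$ is the exponent of some nontrivial index-preserving oracle if and only if $\gamma\in\{2/3,1\}$ or $\gamma$ is a rational number in $[1/2,4/7]$.*

## V. Applications

### A. Application of Theorem 3: Faulty and dephased oracles

Let $0<r<1$, and let $\sigma_z$ be the Pauli operator on a data qubit. The faulty oracle of [5] has $P_b=0$ and
$$S_b=\sqrt r\,I\otimes|0\rangle+\sqrt{1-r}\,\sigma_z^b\otimes|1\rangle.$$
Its quiet inputs satisfy $\sigma_zv=v$, so $\gamma=1$. If the output contains a copy of the fault bit, then $\mathcal S_1=\mathcal S_0$ and $\gamma=1/2$. For dephasing of the index, $P_1=\sqrt r\,\sigma_z$ is injective, so $\gamma=1$. These results agree with [5,7].

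### B. Application of Theorem 3: Two oracles with exponent 2/3

Let $X=\mathbb C$. Suppose that the oracle measures whether the queried element is marked, and announces an outcome with distribution $q_1$ if it is and $q_0\ne q_1$ if it is not. That is,
$$S_b=\sum_k\sqrt{q_b(k)}\,|k\rangle_Y|k\rangle_{E_s},\qquad P_b=0.$$
If some outcome is possible only for marked elements, there is no nonzero quiet input, and $n^*=\Theta(N/\ell)$. Otherwise $X_1=X$ and $m(1)>0$, so $\alpha=1$ and
$$n^*=\Theta\big((N/\ell)^{2/3}\big).$$
Thus a measurement with false positives is polynomially better for search than a perfect one, because it disturbs the index register less.

Next, suppose that marked elements receive an exact phase flip while unmarked elements are dephased: $S_1=-1$, $P_1=0$, $S_0=\sqrt{1-r}$ and $P_0=\sqrt r$. Again $X_1=X$ and $m(1)>0$, so $\gamma=2/3$.

### C. Application of Theorem 3: Position finding for amplitude damping channels

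We consider a version of channel position finding [18,4] in which each query addresses one position, possibly in superposition, and the positions share one environment. Let $P_b=0$ and
$$S_b=\big(|0\rangle\langle0|+\sqrt{1-r_b}\,|1\rangle\langle1|\big)\otimes|0\rangle+\sqrt{r_b}\,|0\rangle\langle1|\otimes|1\rangle,$$
with background rate $r_0$ and target rate $r_1\ne r_0$.

If $r_0=0$, the quiet inputs are the multiples of $|0\rangle$, so $n^*=\Theta(N/\ell)$. If $r_0>0$, item 2 of Theorem 3 holds with $\sigma=|1\rangle\langle1|$ and $Z=\operatorname{diag}(1-r_1/r_0,\,r_1/r_0)$, so $n^*=\Theta(\sqrt{N/\ell})$. Any damping in the background therefore restores the quadratic speedup.

### D. Application of Theorem 2: Arbitrary noise on a few query qubits

Suppose that one element is marked, and that arbitrary known channels act on $k$ fixed query qubits before and after the usual phase oracle. Let $\Psi$ be the same channel with no marked element. Let $\Pi_\xi$ project onto the indices that agree with $\xi$ on the noiseless qubits. Then $\chi\le2^k$ and $d\le4^k$. If the channels are pairwise $\kappa$-separated, one SDP gives the complexity of identifying the channel to within a factor $O(8^k/\kappa^2)$. The case of one depolarized qubit was analyzed in [8].

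## VI. Proofs of the Theorems

### A. Idea of the proofs

Keep the environment, and write the joint states under $\Psi$ and $\mathcal O_\xi$ as $\psi$ and $\psi+\delta$. The hybrid argument [2] bounds $\|\delta\|$. However, $\delta$ grows coherently only while it leaves nearly the same record in the environment as $\psi$. We therefore measure each new environment in the basis of (F3), and use a potential that decreases when the two records differ.

The algorithm for Theorem 3 keeps a quantum stack of suspected indices. Each query tests the top of the stack. Decoy queries make the test of a marked index look, to the environment, like the query made on an empty stack. Thus the amplitude of the marked index accumulates coherently, while unmarked indices fail their tests and are removed.

### B. Proof of Theorem 1

Fix $\xi$, and write $D=V_\xi-V$ and $J=J_\xi=V_\xi^\dagger D$. By (F2), $\tau_\xi$ is homogeneous and superadditive. Since $D^\dagger D=J+J^\dagger$, (F1) gives
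$$F(J\rho J^\dagger,\rho)\ge\tfrac12\operatorname{Tr}\rho D^\dagger D,\qquad F(\Psi^c(\rho),\mathcal O^c_\xi(\rho))\ge\operatorname{Tr}\rho-\tfrac12\operatorname{Tr}\rho D^\dagger D.\tag{3}$$
Taking $\sigma=\rho$ in (1), we obtain
$$\operatorname{Tr}\rho D^\dagger D\le2\tau_\xi(\rho).\tag{4}$$
Define the potential $\Phi(\psi,\delta)=\|\psi\|\sqrt{\|\psi\|^2+\|\delta\|^2}$.

**Lemma 1.** *Let $\psi,\delta\in A\otimes R$, $\psi'=V\psi$, $\delta'=V_\xi\delta+D\psi$ and $\rho=\operatorname{Tr}_R\psi\psi^\dagger$. There is an orthonormal basis of $E$ such that the components $\psi'_k=\langle k|\psi'$ and $\delta'_k=\langle k|\delta'$ satisfy*
$$\sum_k\Phi(\psi_k',\delta_k')\le\Phi(\psi,\delta)+\tfrac72\tau_\xi(\rho).$$

*Proof.* The case $\psi=0$ is trivial. Otherwise put
$$a=\|\psi\|,\qquad b=\sqrt{a^2+\|\delta\|^2},\qquad c=a/b\le1,\qquad w=\|D\psi\|^2.$$
The operator $\sigma=c^2\operatorname{Tr}_R(\psi\psi^\dagger+\delta\delta^\dagger)$ has trace $a^2$. Let $g=F(J\rho J^\dagger,\sigma)$ and $\eta=a^2-F(\Psi^c(\rho),\mathcal O_\xi^c(\sigma))\ge0$. Then $2g-\eta\le\tau_\xi(\rho)$. By (F1) and (F2), $|\langle\delta|J\psi\rangle|\le g/c$.

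Take the basis of (F3) for $\Psi^c(\rho)$ and $\mathcal O^c_\xi(\sigma)$, and define real vectors by
$$x_k=\|\psi'_k\|,\qquad y_k=\|(\psi'_k,\delta'_k)\|,\qquad z_k=\|(\langle k|V_\xi\psi,\langle k|V_\xi\delta)\|.$$
The choice of basis gives $\|x-cz\|^2=2\eta$. The pairs defining $y$ and $z$ differ by $(-D\psi,D\psi)$, so $\|y-z\|^2\le2w$. Therefore $\|x-cy\|^2\ge\eta-2c^2w$. We also have
$$\|y\|^2=b^2+2\operatorname{Re}\langle\delta|J\psi\rangle+w\le b^2+2g/c+w.$$
It follows that
$$\sum_kx_ky_k=\frac{a^2+c^2\|y\|^2-\|x-cy\|^2}{2c}\le ab+g-\frac\eta{2c}+\frac{3c}2w\le ab+\frac{2g-\eta}2+\frac32w.$$
Inequality (4) completes the proof. ∎

Purify the algorithm. Let $\psi_i$ and $\psi_i+\delta_i$ be the joint states after $i$ queries to $V$ and to $V_\xi$, respectively. We construct an orthonormal basis $\{|h\rangle\}$ of $E^{\otimes i}$ inductively, by applying Lemma 1 to each pair $(\psi_h,\delta_h)=(\langle h|\psi_i,\langle h|\delta_i)$ at the next query. The isometries between queries do not change the potential.

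Let $\rho_i$ be the input state of the $i$th query under $\Psi$, and let $\bar\rho=\frac1n\sum_i\rho_i$. This state does not depend on $\xi$. By superadditivity, the final components satisfy
$$\sum_h\Phi(\psi_h,\delta_h)\le1+\tfrac72n\tau_\xi(\bar\rho).$$
Now $\Phi(\psi_h,\delta_h)$ is the length of the plane vector $(\|\psi_h\|^2,\|\psi_h\|\|\delta_h\|)$, and $\sum_h\|\psi_h\|^2=1$. The triangle inequality in the plane gives
$$2\sum_h\|\psi_h\|\|\delta_h\|\le2\sqrt{\big(1+\tfrac72n\tau_\xi(\bar\rho)\big)^2-1}=\varphi(n\tau_\xi(\bar\rho)).$$
For any operator $0\preceq M\preceq I$ on the algorithm's systems,
$$\langle\psi_n+\delta_n|M|\psi_n+\delta_n\rangle\ge\langle\psi_n|M|\psi_n\rangle-2\sum_h\|\psi_h\|\|\delta_h\|.$$
This proves the second statement.

For the first, let $M$ represent the event that the answer is wrong for $\xi$, and average over $\xi$. Under $\Psi$ the answer is independent of $\xi$, so its average error is at least $p_{\rm err}(0)$. The claim follows because $\varphi$ is concave and increasing. ∎

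### C. Proof of Theorem 2

A correct algorithm has total variation distance at least $1/3$ for every $\xi$. Some $\xi$ has $\tau_\xi(\bar\rho)\le\tau_*$, and $\varphi(1/300)<1/3$. This proves the lower bound.

For the upper bound, we produce a short list that contains the given channel, and then apply the following lemma, proved in Appendix A.

**Lemma 2.** *A channel from a list of $M$ channels with pairwise diamond distance at least $\kappa$ can be identified with error at most $0.03$ using $O(M/\kappa^2)$ queries.*

Let $\rho$ attain $\tau_*$, and put $g=\tau_*/4\le1$ and $\epsilon=1/100$. We treat one class $\Xi'$ at a time. Note that $J_j=J_j\Pi_j$. Since $J_j^\dagger=-V^\dagger(V_j-V)$, we also have $J_j=\Pi_jJ_j$.

**The reference input.** Let $u_0$ purify $\rho$, using a sufficiently large purifying system, and let $\Pi_\perp=I-\sum_{j\in\Xi'}\Pi_j$. Add a label register, write $\Lambda_j$ for the projector onto label $j$, and set
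$$u=\frac1{\sqrt2}\Big(u_0|*\rangle+\sum_{j\in\Xi'\cup\{\perp\}}\Pi_ju_0|j\rangle\Big).$$
The marginal $\rho'$ of $u$ on $A$ satisfies $\rho'\succeq\rho/2$ and $\operatorname{Tr}\rho'\Pi_j=\operatorname{Tr}\rho\Pi_j=:w_j$.

Decompose $b=Vu=\sum_kb_k$ according to the announced outcome. Let $T_k$ project onto the support of $\operatorname{Tr}_Eb_kb_k^\dagger$, and let $T=\sum_kT_k$. Define
$$\omega_j=\sum_k\|T_k\Lambda_j\|^2\|b_k\|^2.$$
Then $\omega_j\ge\|\Lambda_jb\|^2=w_j/2$. Since $T_k$ has rank at most $d$, we also have $\sum_j\omega_j\le d$. Call $j$ *light* if $\omega_j\le\epsilon^2g$. We put $\Psi$ on the list, together with the at most $d/(\epsilon^2g)$ indices that are not light.

**The inputs for light indices.** Let $j$ be light, and let $\sigma$ attain $\tau_j(\rho)=2a-\eta$, where $a$ is the first fidelity in (1). Since $\tau_j(\rho)\ge4g$, we have $a\ge2g$ and $\eta\le2a$. From $a\le2\sqrt{w_j}$ we also get $g\le2\epsilon^2$.

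Put $\lambda=2g^2/a^2\le1/2$. Let $e_j$ be a purification of $\lambda\sigma+(\rho'-\lambda\rho)$ with label $j$, chosen as follows. Purify $\lambda\sigma$ so that the overlap with $J_ju_0$ is $\sqrt\lambda\,a$, and purify the remainder in an unused subspace of the purifying system. Then $\langle e_j|J_ju\rangle=g$.

By (F2) and (3), the environment states of $b$ and $V_je_j$ have fidelity
$$F_j\ge1-\lambda\eta-2w_j\ge1-3g.$$
Apply (F1) for each outcome $k$ separately. This gives a unit vector $f_j$ with label $j$ that has the same environment state as $b$ and satisfies $\langle f_j|V_je_j\rangle=F_j$. Its component for outcome $k$ has norm $\|b_k\|$, so $\|Tf_j\|^2\le\omega_j\le\epsilon^2g$. Choose a partial isometry $U_j=U_j\Lambda_j$, acting trivially on $E$, with $U_j^\dagger b=f_j$.

**The algorithm.** The memory has basis $|\Omega\rangle$ and $|j\rangle$ for light $j$, and starts in $|\Omega\rangle$. Define the contractions
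$$\mathrm{Enc}=u\langle\Omega|+(I-uu^\dagger)\sum_je_j\langle j|,\qquad\mathrm{Dec}=|\Omega\rangle\otimes T+\sum_j|j\rangle\otimes U_j(I-T).$$
A round applies Enc, the oracle and Dec, and sets aside the second output factor of Dec. Each contraction is realized as one Kraus operator of a measurement, and the other outcome aborts the run. After $n=\lceil1/(10g)\rceil$ rounds, we measure the memory.

Suppose that the given channel is $\mathcal O_\xi$ with $\xi\in\Xi'$ light. Project each factor that was set aside, together with its environment, onto $b$. This can only lower the probability of the outcome $\xi$.

A round then maps the amplitudes $(x,y_j)$ of $|\Omega\rangle$ and $|j\rangle$ as follows. Put $\beta=\langle u|\sum_jy_je_j\rangle$ and $\phi=(x-\beta)u+\sum_jy_je_j$. The new amplitudes are
$$x'=\langle b|V_\xi\phi\rangle,\qquad y'_j=\langle f_j|(I-T)V_\xi\phi\rangle.$$
Let $r=(T-bb^\dagger)V_\xi\phi$. The squared norm of the amplitudes drops by at least $|\beta|^2+\|r\|^2$. Hence these quantities sum to at most $1$ over all rounds.

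The vector $J_\xi u$ carries only the labels $*$ and $\xi$. Therefore
$$x'=x-(x-\beta)\langle J_\xi u|u\rangle-gy_\xi,\qquad|x'-x|\le4w_\xi+g\le2g.$$
With $D=V_\xi-V$, we also have
$$y_\xi'=F_\xi y_\xi+x\langle f_\xi|Du\rangle-\beta\langle f_\xi|V_\xi u\rangle-(x'-x)\langle f_\xi|b\rangle-\langle Tf_\xi|r\rangle.$$
Here
$$|\langle f_\xi|Du\rangle-g|\le\|f_\xi-V_\xi e_\xi\|\,\|Du\|\le\sqrt{6g}\cdot2\sqrt{w_\xi}\le7\epsilon g.$$
Each of $|\langle f_\xi|V_\xi u\rangle|$, $|\langle f_\xi|b\rangle|$ and $\|Tf_\xi\|$ is at most $\epsilon\sqrt g$. Thus
$$|y'_\xi-F_\xi y_\xi-gx|\le9\epsilon g+\epsilon\sqrt g\,(|\beta|+\|r\|).$$
We solve this recursion and use the Cauchy–Schwarz inequality and $0.1\le gn\le0.11$. The final amplitude satisfies
$$\operatorname{Re}y_\xi\ge gn(1-3gn)(1-2gn)-9\epsilon gn-\epsilon\sqrt{2gn}\ge0.037.$$

So a run outputs $\xi$ with probability at least $10^{-3}$. We perform $2000$ runs for each class and add the outcomes to the list. The list has length $O(\chi d/\tau_*)$ and misses the given channel with probability at most $e^{-2}$. Lemma 2 completes the proof. ∎

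### D. Proof of Theorem 3: The lower bound

We apply Theorem 1 with $V=V_\emptyset$ and the uniform distribution on sets of size $\ell$. Since $p_{\rm err}(0)\ge3/4$, it suffices to prove $\tau(p)=O((\ell/N)^\gamma)$.

Let $x=\sqrt{\ell/N}$ and $J=I-G_1^\dagger G_0$. Then $J_\xi=\Pi_\xi\otimes J$, where $\Pi_\xi$ projects onto the marked indices. The objective in (1) is jointly concave. It is invariant under diagonal unitaries on the index, and covariant under permutations. We may therefore restrict its two arguments to
$$\frac IN\otimes\rho\qquad\text{and}\qquad\frac{\Pi_\xi}\ell\otimes\sigma_1+\frac{I-\Pi_\xi}{N-\ell}\otimes\sigma_0,$$
where $\rho$ and $\sigma_0+\sigma_1$ are states on $X$. Let $1-\eta$ be the fidelity of the states
$$\mathcal S_0(\rho)\oplus\mathcal P_0(\rho)\oplus0\qquad\text{and}\qquad\big(\mathcal S_0(\sigma_0)+\mathcal S_1(\sigma_1)\big)\oplus\mathcal P_0(\sigma_0)\oplus\mathcal P_1(\sigma_1).$$
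Dephasing the two summands of $E$ can only increase the fidelity. Hence, by (F2), the objective is at most
$$2xF(J\rho J^\dagger,\sigma_1)+xF(\mathcal P_0(\rho),\mathcal P_1(\sigma_1))-\eta.\tag{5}$$

By (F4), the trace of $\mathcal P_1(\sigma_1)$ and the weight of $\mathcal S_1(\sigma_1)$ outside $E_0$ add up to at most $2\eta$. This sum equals $\operatorname{Tr}H\sigma_1$ for a fixed $H\succeq0$ with kernel $X_q$. Therefore
$$\operatorname{Tr}(I-Q)\sigma_1=O(\eta),\qquad\|\sigma_1-Q\sigma_1Q\|_1=O(\sqrt\eta).$$
Taking $Z=\rho-\sigma_0$ and using (F4) again gives $m(Q\sigma_1Q)=O(\sqrt\eta)$. By (2), $\operatorname{Tr}Q_1\sigma_1=O(\eta^{\alpha/2})$. This also holds when $X_1=\{0\}$.

Since $J^\dagger Q_0=0$ and $\|J\|\le2$,
$$F(J\rho J^\dagger,\sigma_1)\le\sqrt{\operatorname{Tr}\sigma_1JJ^\dagger}\le2\sqrt{\operatorname{Tr}(I-Q_0)\sigma_1}=O(\eta^{\alpha/4}).$$
The second fidelity in (5) is at most $\sqrt{2\eta}=O(\eta^{\alpha/4})$. Thus
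$$\tau(p)\le\max_{\eta\ge0}\big(Cx\eta^{\alpha/4}-\eta\big)=O\big(x^{4/(4-\alpha)}\big)=O\big((\ell/N)^\gamma\big).\qquad∎$$

### E. Proof of Theorem 3: The upper bound

By Appendix B, it suffices to solve the following problem with probability at least $1/2$ using $O(K^\gamma)$ queries. We are given $K$ *candidates*, of which exactly one, $\xi$, is marked, and $K$ unmarked *decoys*. The task is to find $\xi$.

By nontriviality, querying a candidate and a decoy separates any two possibilities by a constant diamond distance. So Lemma 2 solves the problem with $O(K)$ queries. We may therefore assume that $X_1\ne\{0\}$ and that $K$ is large.

We will fix small constants $a$, $\mu$ and $\epsilon$, in this order. The implicit constants below depend only on $G_0$ and $G_1$. Put
$$t=\epsilon K^{-1/(4-\alpha)},\qquad\zeta=t^2+1/K,\qquad\Delta=G_1-G_0.$$

**Step 1: Inputs that the environment cannot tell apart.** Let $\sigma$ attain $\theta(t)$. The choice $Z=Q_0$ shows that $m(Q_0)=0$, so $m(\sigma+Q_0)\le t$. A corresponding $Z$ can be chosen with $\|Z\|=O(1)$, because a linear map has a bounded right inverse on its range. Its trace differs from $\operatorname{Tr}(\sigma+Q_0)$ by at most $t$. We make the traces equal by adding a multiple of $I$ to $Z$, which keeps the error $O(t)$. Define
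$$\rho_*=I/\dim X,\qquad\sigma_1=a(\sigma+Q_0),\qquad\sigma_0=\rho_*-aZ.$$
Then $\operatorname{Tr}(\sigma_0+\sigma_1)=1$, and $\sigma_0\succeq\rho_*/2$ for small $a$. By (F5),
$$\mathcal B\Big(\mathcal S_0(\rho_*)\oplus\mathcal P_0(\rho_*),\ \big(\mathcal S_0(\sigma_0)+\mathcal S_1(\sigma_1)\big)\oplus\mathcal P_0(\sigma_0)\Big)=O(t).\tag{6}$$

Let $y\in X_1$ be a unit eigenvector of $Q_1\sigma Q_1$ with the largest eigenvalue, and put $\vartheta=a\theta(t)/(2\dim X)$. We have
$$Q_1\sigma Q_1\preceq2\sigma+2Q_0\sigma Q_0\preceq2(\sigma+Q_0).$$
Hence both $\sigma_1$ and $\sigma_0$ dominate $\vartheta yy^\dagger$. They therefore have purifications $v_1,v_0\in X\otimes R$ with $\langle1|_Rv_b=\sqrt\vartheta\,y$, where $|1\rangle_R$ is a fixed unit vector. Since $\Delta$ vanishes on $X_0$ and is injective on $X_1$, we have $\|\Delta v_1\|^2=\Theta(\vartheta)$.

Let $|D\rangle$ be the uniform superposition of the decoys. For each candidate $j$, define the unit vectors
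$$e_j=|j\rangle v_1+|D\rangle v_0,\qquad u_j=\frac{e^{i\phi}}{\sqrt2}\,(|j\rangle-|D\rangle)\,y\,|1\rangle_R,$$
with a phase $\phi$ to be chosen. They satisfy $\langle e_j|u_j\rangle=0$. Let $e_\emptyset$ be $|D\rangle$ times a purification of $\rho_*$.

**Step 2: The test.** Consider the output of a query with index $|D\rangle$ and data marginal $\omega$. Remove the component in which the environment's copy of the index is $|D\rangle$. We call this *cleaning*. It changes the vector by at most $K^{-1/2}$.

After cleaning, the index register in the branch $P_0$ is orthogonal to $|D\rangle$. The environment state is then
$$\mathcal C(\omega)=\mathcal S_0(\omega)\oplus\Big(\mathcal P_0(\omega)\otimes\frac{\Pi_D-|D\rangle\langle D|}K\Big),$$
where $\Pi_D$ projects onto the decoys.

Let $o_j$ be the cleaned version of $V_{\{j\}}e_j$. Its environment state is $\mathcal S_1(\sigma_1)+\mathcal C(\sigma_0)$. Let $T_j$ project onto the support of $\operatorname{Tr}_Eo_jo_j^\dagger$.

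Every vector in the range of $T_j$ has the form $\langle k|_Eo_j$. Consequently, if a projector $\Pi$ acts trivially on $E$ and the environment state of $\Pi o_j$ is at most $c$ times that of $o_j$, then $\|T_j\Pi\|^2\le c$. We apply this twice:

- For $\Pi=|j\rangle\langle j|$, the environment state of $\Pi o_j$ is $\mathcal S_1(\sigma_1)\preceq O(1)\,\mathcal C(\sigma_0)$.
- For $\Pi=|1\rangle\langle1|_R$, it is $\vartheta\big(\mathcal S_1(yy^\dagger)+\mathcal C(yy^\dagger)\big)\preceq O(\vartheta)\,\mathcal C(\sigma_0)$.

Both bounds hold because $\sigma_1$ and $y$ are quiet and $\sigma_0\succeq\rho_*/2$. We obtain
$$\big\|T_j|j\rangle\langle j|\big\|^2\le1-\Omega(1),\qquad\big\|T_j|1\rangle\langle1|_R\big\|^2=O(\vartheta).\tag{7}$$

Let $U_j$ be a unitary, acting trivially on $E$, that makes the overlap of $U_jT_jV_{\{j\}}e_j$ with $V_\emptyset e_\emptyset$ real and maximal. Write $O=V_{\{\xi\}}$ for the actual oracle. Introduce a flag register whose basis consists of $|\circ\rangle$ and the candidates, and define
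$$h_j=|\circ\rangle U_jT_jOe_j,\qquad f_j=|j\rangle(I-T_j)Oe_j,$$
$$h'_j=|\circ\rangle U_jT_jOu_j,\qquad f'_j=|j\rangle(I-T_j)Ou_j.$$
Also put $h_\emptyset=|\circ\rangle Oe_\emptyset$ and $f_\emptyset=0$.

**Lemma 3.** *For small $a$, large $K$ and a suitable $\phi$, the following hold.*

1. *$\|h'_j\|^2=O(\vartheta)$ for every $j$.*
2. *$\|f_\xi\|^2\le1/K$, $\|h_\xi-h_\emptyset\|^2=O(\zeta)$, and $\langle h_\xi|h_\emptyset\rangle$ is real.*
3. *For $j\ne\xi$, $\|f_j\|^2=\Omega(\vartheta)$ and $\langle h_j|h'_j\rangle=-\nu$, where $\nu=\Theta(\sqrt\vartheta)$ is positive and independent of $j$ and $\xi$.*

*Proof.* Item 1 follows from (7), since the oracle does not act on $R$.

The vector $Oe_\xi$ is within $K^{-1/2}$ of $o_\xi=T_\xi o_\xi$, which bounds $f_\xi$. The two cleaned environment states are the images of the operators in (6) under one trace-nonincreasing completely positive map. So (F1) gives $\|h_\xi-h_\emptyset\|\le2K^{-1/2}+O(t)$. This proves item 2.

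For $j\ne\xi$, we have $Oe_j=V_{\{j\}}e_j-w_j$, where $w_j=(V_{\{j\}}-V_\emptyset)|j\rangle v_1$. The vector $w_j$ has index $j$ and norm $\|\Delta v_1\|$. Hence
$$(I-T_j)Oe_j=-(I-T_j)w_j+O(K^{-1/2}).$$
Since $\theta(t)=\Omega(t)$ and $t\ge\epsilon K^{-1/3}$, we have $\vartheta K\to\infty$. Thus (7) gives $\|f_j\|^2=\Omega(\vartheta)$. Using $\langle e_j|u_j\rangle=0$ and item 1, we also get
$$\langle h_j|h'_j\rangle=-\langle(I-T_j)Oe_j|Ou_j\rangle=e^{i\phi}\sqrt{\vartheta/2}\,\langle\Delta y|G_0y\rangle+O(\vartheta+K^{-1/2}).$$
Here $\operatorname{Re}\langle\Delta y|G_0y\rangle=-\|\Delta y\|^2/2$ is bounded away from zero. Since $\vartheta\le a$, the first term dominates for small $a$ and large $K$. By symmetry, the inner product is the same for all unmarked $j$. It is proportional to $e^{i\phi}$, so we can make it negative. ∎

**Step 3: The algorithm.** The memory is a stack. Its basis states are the finite words $s$ over the candidates, and it starts in the empty word $\emptyset$. Let $\operatorname{top}s$ be the last letter of $s$, with $\operatorname{top}\emptyset=\emptyset$, and let $s^-$ be $s$ without that letter.

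A query is prepared by the map
$$|s\rangle\mapsto\sqrt{1-\mu}\,|s\rangle e_{\operatorname{top}s}+\sqrt{\mu/K}\sum_j|sj\rangle u_j,$$
which is an isometry because $\langle e_j|u_j\rangle=0$. After the query, we apply the isometry
$$|sj\rangle z\mapsto|sj\rangle|\circ\rangle U_jT_jz+|s\rangle|j\rangle(I-T_j)z,\qquad|\emptyset\rangle z\mapsto|\emptyset\rangle|\circ\rangle z,$$
and discard everything except the stack. Before discarding, the combined isometry is
$$W|s\rangle=\sqrt{1-\mu}\,\big(|s\rangle h_{\operatorname{top}s}+|s^-\rangle f_{\operatorname{top}s}\big)+\sqrt{\mu/K}\sum_j\big(|sj\rangle h'_j+|s\rangle f'_j\big).\tag{8}$$

Let $c_j^\dagger|s\rangle=|sj\rangle$, and define
$$g=\nu\sqrt{\mu(1-\mu)/K},\qquad\Gamma=g\sum_j(c_j^\dagger-c_j).$$
The $c_j^\dagger$ are isometries with orthogonal ranges, so $\|\Gamma\|\le2g\sqrt K=O(\sqrt{\mu\vartheta})$.

One round applies the unitary $e^\Gamma$ and then $W$. Let $\varrho_i$ be the state of the stack between these two operations in round $i$, and let $n=\lceil8/g\rceil$. The algorithm chooses $i\in\{1,\dots,n\}$ uniformly, prepares $\varrho_i$, and outputs the top of the stack. Since $n$ is finite, truncating the stack at a large finite height changes the outcome arbitrarily little.

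Our choice of $t$ gives
$$g=\Theta\big(\sqrt{a\mu}\,\epsilon^{\alpha/2}K^{-\gamma}\big),\qquad\zeta=\epsilon^2K^{-\gamma}+1/K.\tag{9}$$
Thus the number of queries is of order $K^\gamma$.

**Step 4: Analysis.** We follow the expectations of two operators on the stack. In round $i$, the expectation of an operator $M$ changes by the expectation in $\varrho_i$ of
$$(M-e^\Gamma Me^{-\Gamma})+(W^\dagger MW-M).\tag{10}$$
The first bracket equals $\int_0^1e^{r\Gamma}[M,\Gamma]e^{-r\Gamma}dr$. It is therefore within $\|\Gamma\|\,\|[M,\Gamma]\|$ of $[M,\Gamma]$.

Let $\pi_\emptyset$ be the probability that the algorithm finds the stack empty. Let $\pi_{\rm u}$ be the probability that it outputs an unmarked index.

*The length of the stack.* Let $L$ be the length operator. Then $[L,\Gamma]=g\sum_j(c_j^\dagger+c_j)$. Split (8) as $W=W_0+W_++W_-$ according to the change of length. The flags give $W_-^\dagger W_+=0$. The identity $W^\dagger W=I$ gives $W_0^\dagger W_-=-W_+^\dagger W_0$. Hence
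$$W^\dagger LW-L=W^\dagger(W_+-W_-)=W_+^\dagger W_+-W_-^\dagger W_-+W_0^\dagger W_++W_+^\dagger W_0.$$
By Lemma 3, the terms are
$$\|W_+^\dagger W_+\|=O(\mu\vartheta),\qquad W_-^\dagger W_-|s\rangle=(1-\mu)\|f_{\operatorname{top}s}\|^2|s\rangle,$$
$$W_0^\dagger W_+=\sqrt{\mu(1-\mu)/K}\sum_j\langle h_j|h'_j\rangle c_j^\dagger=-g\sum_jc_j^\dagger+O\big(\sqrt{\vartheta/K}\big).$$
The last error comes only from $j=\xi$. So the off-diagonal terms cancel $[L,\Gamma]$ in (10), up to that error.

The expected length starts at zero and cannot become negative. Averaging (10) over the $n$ rounds gives
$$0\le-\Omega(\vartheta)\,\pi_{\rm u}+O\big(\mu\vartheta+\sqrt{\vartheta/K}\big).$$
Therefore $\pi_{\rm u}\le1/5$ for small $\mu$ and large $K$.

*The coherence of the marked index.* Let $\hat a|s\rangle=|\xi s\rangle$, which inserts $\xi$ at the bottom of the stack. It commutes with every $c_j^\dagger$, and $[c_j,\hat a]=\delta_{j\xi}|\emptyset\rangle\langle\emptyset|$. Thus $[\hat a,\Gamma]=g|\emptyset\rangle\langle\emptyset|$.

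By (8), $\hat aW-W\hat a$ vanishes on nonempty words, and
$$(\hat aW-W\hat a)|\emptyset\rangle=\sqrt{1-\mu}\,\big(|\xi\rangle(h_\emptyset-h_\xi)-|\emptyset\rangle f_\xi\big).$$
The stack and the flag show that this vector is orthogonal to $W|s\rangle$ unless $s=\xi$ or $s=\emptyset$. For $s=\xi$, the overlap has modulus at most
$$|\langle h_\xi|h_\emptyset-h_\xi\rangle|+\|f_\xi\|^2=\tfrac12\Big|\|f_\xi\|^2-\|h_\emptyset-h_\xi\|^2\Big|+\|f_\xi\|^2=O(\zeta).$$
For $s=\emptyset$, it has modulus at most $K^{-1/2}(\|h_\emptyset-h_\xi\|+\|f_\xi\|)=O(\zeta)$. Hence $\|W^\dagger\hat aW-\hat a\|=O(\zeta)$.

The real part of the expectation of $\hat a$ starts at zero and never exceeds $1$. Summing (10) over the rounds gives
$$1\ge ng\big(\pi_\emptyset-O(\sqrt{\mu\vartheta}+\zeta/g)\big).$$
By (9), the error term is at most $1/8$ when $\mu$ and $\epsilon$ are small and $K$ is large. Since $ng\ge8$, we get $\pi_\emptyset\le1/4$.

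The algorithm therefore outputs $\xi$ with probability $1-\pi_\emptyset-\pi_{\rm u}>1/2$. ∎

### F. Proof of Theorem 4

**No other exponent occurs.** Let $X_1\ne\{0\}$. We show that $\alpha=1$ or $\alpha\le1/2$.

Let $\mathcal H$ be the space of Hermitian operators $H$ on $X_q$ with $Q_1HQ_1=0$. For $s\succeq0$ on $X_1$, put $m'(s)=\min_{H\in\mathcal H}m(s+H)$. This is the distance from $\mathcal S_1(s)\oplus0$ to a linear subspace, so the minimum exists and is continuous in $s$.

Suppose that $m'(s)>0$ for all states $s$ on $X_1$. By compactness, every $\sigma\succeq0$ on $X_q$ satisfies
$$m(\sigma)\ge m'(Q_1\sigma Q_1)=\Omega(\operatorname{Tr}Q_1\sigma).$$
Thus $\theta(t)=O(t)$ and $\alpha=1$.

Otherwise, $m(s+H)=0$ for some state $s$ and some $H\in\mathcal H$. For a large constant $C$ and all small $r>0$, the operator
$$\sigma=Q_0+r(s+H)+Cr^2Q_1$$
is positive semidefinite, by the Schur complement criterion. It has bounded trace, $m(\sigma)=O(r^2)$ and $\operatorname{Tr}Q_1\sigma\ge r$. Thus $\theta(t)=\Omega(\sqrt t)$ and $\alpha\le1/2$.

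**All the listed exponents occur.** Section V gives $1/2$, $2/3$ and $1$. It remains to realize every rational $\alpha\in(0,1/2]$. Write $\alpha=(q-p)/(2q-p)$ with integers $0\le p<q$. We use a chain of constraints of the kind familiar from error bounds for linear matrix inequalities [19].

Let $X$ have orthonormal basis $z,y_0,\dots,y_q$. With $\operatorname{Re}M=(M+M^\dagger)/2$, define
$$H_0=y_0y_0^\dagger,\qquad H_i=y_iy_i^\dagger-\operatorname{Re}\,y_{i-1}y_{i+1}^\dagger\ \ (0<i<q),\qquad H_q=y_qy_q^\dagger-\operatorname{Re}\,y_pz^\dagger.$$
These operators have norm $1$ and satisfy $\langle z|H_i|z\rangle=0$.

For $k=(i,\pm)$, let $A_{1,k}=\sqrt{I\pm H_i}$. Let $A_{0,k}$ be the isometry that maps $z$ to the unit vector $A_{1,k}z$, and maps $y_0,\dots,y_q$ to orthonormal vectors in a new space orthogonal to $X$. Put $P_b=0$ and
$$S_b=\frac1{\sqrt{2q+2}}\sum_kA_{b,k}\otimes|k\rangle\otimes|k\rangle_{E_s}.$$
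This oracle is nontrivial, with $X_q=X$ and $X_0=\mathbb Cz$. The operator $\mathcal S_0(Z)$ is a multiple of the identity. The operator $\mathcal S_1(\sigma)$ is diagonal with entries $(\operatorname{Tr}\sigma\pm\operatorname{Tr}H_i\sigma)/(2q+2)$. Hence
$$m(\sigma)=\frac1{q+1}\sum_i|\operatorname{Tr}H_i\sigma|.$$

To bound $\theta$ from above, let $\sigma$ be feasible in (2), with $t'=(q+1)t\le1$. Put $a_i=\max(t',\langle y_i|\sigma|y_i\rangle)$. The constraints and the positivity of $\sigma$ give
$$a_0=t',\qquad a_i\le2\sqrt{a_{i-1}a_{i+1}}\ \ (0<i<q),\qquad a_q\le2\sqrt{a_p}.$$
Thus $\log_2a_i+i^2$ is convex in $i$, and $a_i=O(t^{1-i/q}a_q^{i/q})$. Taking $i=p$ gives $a_q^{2-p/q}=O(t^{1-p/q})$, that is, $a_q=O(t^\alpha)$. Then every $a_i$ is $O(t^\alpha)$, so $\theta(t)=O(t^\alpha)$.

To bound $\theta$ from below, let $b_i=t^{1-i/q+\alpha i/q}$ and $\psi=z+\sum_i\sqrt{b_i}\,y_i$. Then $\langle\psi|H_0|\psi\rangle=t$, and $\langle\psi|H_i|\psi\rangle=0$ for $i\ge1$. So $\psi\psi^\dagger/(q+2)$ is feasible, and $\theta(t)\ge t^\alpha/(q+2)$. ∎

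In particular, $p=0$ and $q=1$ give an oracle with a three-dimensional data input and complexity $\Theta((N/\ell)^{4/7})$.

## VII. Optimization by semidefinite programming

The fidelity $F(\rho,\sigma)$ is the maximum of $\operatorname{Re}\operatorname{Tr}M$ subject to $\left[\begin{smallmatrix}\rho&M\\M^\dagger&\sigma\end{smallmatrix}\right]\succeq0$ [15]. Hence $\tau_*$ is the largest $\lambda$ for which there are states $\rho,\sigma_\xi$ and matrices $M_\xi,M'_\xi$ satisfying, for all $\xi$,
$$\begin{bmatrix}J_\xi\rho J_\xi^\dagger&M_\xi\\M_\xi^\dagger&\sigma_\xi\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\Psi^c(\rho)&M'_\xi\\M_\xi'^\dagger&\mathcal O^c_\xi(\sigma_\xi)\end{bmatrix}\succeq0,\qquad2\operatorname{Re}\operatorname{Tr}M_\xi+\operatorname{Re}\operatorname{Tr}M'_\xi-1\ge\lambda.$$
Replacing the last constraints by their average under $p$ gives $\tau(p)$. The size of these programs is polynomial in the dimensions and in $|\Xi|$, and does not depend on $n$. For each $t$, problem (2) is an SDP whose size does not depend on $N$ either.

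## VIII. Concluding remarks

We have determined, up to a constant factor, the complexity of search with every fixed, known, nontrivial index-preserving oracle when $\ell\le N/4$. The exponent is governed by how well queries to unmarked elements can hide a query to a marked element from the environment.

Theorem 1 holds for all channels, but our matching algorithms need the structure of Definition 2 or 3. They do not give tight bounds when every index qubit is noisy, as in [10], because the index is then not preserved and $d$ is large. We also do not know whether the factor $d$ in Theorem 2 is necessary. For fixed index-preserving oracles, the stack algorithm avoids it even when $d$ grows with $N$.

## Appendix A: Proof of Lemma 2

We use a knockout tournament, as in the noisy maximum-finding algorithm of [20]. Any two channels on the list have a one-query test whose acceptance probabilities differ by at least $\kappa$. A match in round $r$ repeats this test $\lceil2(r+3)/\kappa^2\rceil$ times and compares the observed frequency with the midpoint of the two probabilities.

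By Hoeffding's inequality, the given channel loses in round $r$ with probability at most $e^{-(r+3)}$. These probabilities sum to less than $0.03$. Round $r$ has at most $M/2^{r-1}$ matches, so the total number of queries is $O(M/\kappa^2)$. ∎

## Appendix B: Reduction to one marked candidate

Let $K=\lfloor N/(2\ell)\rfloor\ge2$. Choose $K$ candidates and $K$ decoys at random without repetition. The probability that exactly one candidate and no decoy is marked is
$$\frac{K\ell}N\prod_{i=0}^{2K-2}\Big(1-\frac{\ell-1}{N-1-i}\Big)\ge\frac1{48}.$$
Indeed, $K\ell/N\ge1/3$, and each factor is at least $1-2\ell/N\ge4^{-2\ell/N}$. Hence a constant number of independent runs produces a marked element with probability at least $0.9$.

It remains to check each output $j$. By nontriviality, $O(1)$ queries to a pair $(j,j')$ with $j'$ unmarked decide whether $j$ is marked with error at most $0.05$. A random $j'\ne j$ is unmarked with probability at least $2/3$. So this check is correct with probability greater than $0.6$. Majority votes over $O(1)$ independent choices of $j'$ make all the checks correct with probability at least $0.9$. ∎
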